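# Scalarization in Linear Multi-Task Learning: A Short Proof of the Full Exploration Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear scalarization trains a multi-task model by minimizing a weighted sum of the task losses. Hu et al. (2023) determined when it reaches every Pareto optimum of a linear network with $k$ tasks and hidden width $1$ or $k-1$. Up to sign flips, the Gram matrix of the optimal predictors, or respectively its inverse, must be entrywise non-negative. Their proof analyzes a union of $2^{k-1}$ surfaces and, for general $k$, obtains necessity under two topological assumptions. We give a short proof that needs neither the surfaces nor the assumptions. At both widths, necessity reduces to the fact that a piecewise affine function without corners is affine. Sufficiency follows from the inequality $2rs\le r^2+s^2$, together with one separating hyperplane when the width is $1$.

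## 1 Introduction

In multi-task learning (MTL), several tasks share one representation. When the representation is too small to serve all of them, the best available compromises form a Pareto front. The usual way to select a compromise is *linear scalarization*, which minimizes a convex combination of the losses. Motivated by empirical comparisons with specialized optimizers (Kurin et al., 2022; Xin et al., 2022), Hu et al. (2023) studied the question of *full exploration*:

> *When does every point of the Pareto front minimize some weighted sum of the losses?*

Their main result (Theorems 3.8 and 3.10 in their paper) concerns linear networks with $k$ tasks and hidden width $q\in\{1,k-1\}$. It states that a sign condition, called C1 or C2 according to the width, is sufficient. It also states that the condition is necessary, provided the front is path-connected and a certain intersection point lies in its relative interior. They remove these two assumptions when $k=3$.

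This paper proves the theorem by a more direct route. Our contributions are the following.

1. We isolate a lemma on quadratic forms that is proved by varying one coordinate at a time (Section 3.1). It gives necessity at both widths, for every $k$, **without either assumption** (Theorem 3.4).
2. We prove sufficiency by checking explicit weights directly (Theorem 3.5). No Perron–Frobenius theory is needed, and we never have to locate the front on a particular surface.

Complete proofs are in Appendices A and B. No result of Hu et al. is assumed.

## 2 Preliminaries

**Problem setup.** There are $k\ge2$ regression tasks with common inputs $X\in\mathbb R^{n\times p}$ and labels $y_1,\dots,y_k\in\mathbb R^n$. A network consists of a shared layer $W\in\mathbb R^{p\times q}$ and heads $h_i\in\mathbb R^q$. The loss of task $i$ is $L_i=\|XWh_i-y_i\|^2$.

Let $\hat y_i$ be the orthogonal projection of $y_i$ onto $\operatorname{range}(X)$. As in Hu et al. (2023), these optimal predictors are assumed linearly independent. Put
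$$\hat Y=[\hat y_1,\dots,\hat y_k],\qquad G=\hat Y^\top\hat Y\succ0,\qquad Q=G^{-1}.$$

**Notation.** Absolute values and inequalities of vectors are entrywise. The standard basis vectors are $e_i$, and $M\succeq N$ means that $M-N$ is positive semi-definite. A *weight matrix* is a nonzero diagonal matrix $\Lambda=\operatorname{diag}(\lambda_i)$ with all $\lambda_i\ge0$. Rescaling $\Lambda$ does not change the minimizers of $\sum_i\lambda_iL_i$, so we do not require $\sum_i\lambda_i=1$.

**Pareto optimality.** A loss vector $L=(L_1,\dots,L_k)$ is a *Pareto optimum* (PO) if no attainable $L'\ne L$ satisfies $L'\le L$. It is *reached* if, for some weight matrix, it is among the attainable vectors that minimize $\sum_i\lambda_iL_i$. *Full exploration* means that every PO is reached. This is the supporting-hyperplane notion used by Hu et al. (2023, Appendix A.5).

**The sign conditions.** Call a positive definite matrix $M$ *balanced* if there are signs $\sigma\in\{\pm1\}^k$ with $\sigma_i\sigma_jM_{ij}\ge0$ for all $i,j$. Equivalently, $DMD$ is doubly non-negative for $D=\operatorname{diag}(\sigma_i)$. The two conditions of Hu et al. are
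$$\textbf{C1: } G\text{ is balanced},\qquad\qquad\textbf{C2: } Q\text{ is balanced}.$$

**Standard facts.** We use the following (Horn and Johnson, 2013, Chapter 7; Boyd and Vandenberghe, 2004, Section 2.5.1).

- If $N\succeq0$ and $x^\top Nx=0$, then $Nx=0$.
- If $N\succeq M\succ0$, then $M^{-1}\succeq N^{-1}$.
- For disjoint nonempty convex sets $B,K\subset\mathbb R^k$, some $a\neq0$ satisfies $a^\top z\le a^\top z'$ for all $z\in B$ and $z'\in K$.

## 3 Linear scalarization through diagonal certificates

**Reformulation.** At both widths, the problem can be posed on the single ellipsoid
$$E=\{x\in\mathbb R^k:\ x^\top Qx=1\}.$$
For $q=1$, the aim is to **maximize** $(x_1^2,\dots,x_k^2)$ over $E$. For $q=k-1$, the aim is to **minimize** the same vector. Scalarization maximizes or minimizes $x^\top\Lambda x$ accordingly. Here $x_i=\langle\hat y_i,s\rangle$, where the unit vector $s$ is the one direction that the shared layer keeps ($q=1$) or discards ($q=k-1$).

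This parametrization is also the starting point of Hu et al., and we verify it in Appendix A.1. From now on we apply the terms "PO" and "reached" to points of $E$.

### 3.1 The sign structure of a quadratic form

For a positive definite matrix $M$ and a vector $a\ge0$, let
$$\varphi_M(a)=\max\{w^\top Mw:\ |w|=a\}.$$
If $\Delta\succeq M$ is diagonal, then $\varphi_M(a)\le a^\top\Delta a$ for every $a\ge0$. We are interested in the case of equality.

**Definition 3.1 (Certificate).** A *certificate* for $M$ at $a$ is a diagonal matrix $\Delta\succeq M$ with $a^\top\Delta a=\varphi_M(a)$.

The next lemma is the heart of the necessity proof.

**Lemma 3.2.** *If a positive definite matrix $M$ has a certificate at every $a>0$, then $M$ is balanced.*

**Proof sketch of Lemma 3.2.** As a function of one coordinate $a_j$, the quantity $\varphi_M(a)-M_{jj}a_j^2$ is a maximum of affine functions, one for each sign pattern. Certificates touch it smoothly from above, so it has no corners. One sign pattern is therefore optimal for all $a$, and this pattern balances $M$. See Appendix A.2.

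For sufficiency we use a classical inequality, the Schur test, whose one-line proof is in Appendix A.3.

**Lemma 3.3.** *Let $M$ be symmetric with non-negative entries, let $a\ge0$, and let $S=\{i:a_i>0\}$. Every $w$ that vanishes outside $S$ satisfies*
$$w^\top Mw\le\sum_{i\in S}\frac{(Ma)_i}{a_i}\,w_i^2 .$$

### 3.2 Necessity and sufficiency of the sign conditions

We can now state the two halves of the main theorem.

**Theorem 3.4 (Necessity).** *Let $q=1$ (resp. $q=k-1$). If scalarization fully explores the Pareto front, then C1 (resp. C2) holds.*

**Proof sketch of Theorem 3.4.** Take $M=G$ (resp. $M=Q$), and let $w$ attain $\varphi_M(a)=1$. Then $Gw$ (resp. $w$) is a PO. If $\Lambda$ reaches it, a multiple of $\Lambda^{-1}$ (resp. $\Lambda$) is a certificate at $a$, so Lemma 3.2 applies. See Appendix B.1.

**Theorem 3.5 (Sufficiency).** *Let $q=1$ (resp. $q=k-1$). If C1 (resp. C2) holds, then scalarization fully explores the Pareto front.*

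**Proof sketch of Theorem 3.5.** Flip signs so that $G$ (resp. $Q$) is non-negative, and let $x$ be a PO. For $q=k-1$, use the weights $(Qa)_i/a_i$ with $a=|x|$. For $q=1$, use $a_i/(Ga)_i$, where $a$ separates the inside of the ellipsoid from $\{z:z\ge|x|\}$. Lemma 3.3 verifies both choices. See Appendix B.2.

## 4 Discussion

**Where the simplification comes from.** The proof of Hu et al. has four stages:

1. It decomposes the feasible region into surfaces.
2. It characterizes when the front lies on one surface, with a separate lemma for each width. One of these uses reflections in a dual cone.
3. It finds a PO with disagreeing gradients by a dimension count on the intersection of two surfaces. The topological assumptions enter here.
4. It proves that C1 is sufficient using Perron–Frobenius theory and the normal form of a reducible matrix.

Lemma 3.2 replaces the first three stages in the proof of necessity. Its corners are a one-variable form of the "gradient disagreement" identified by Hu et al. The difference is that we move through the positive orthant of vectors $a$, every point of which supplies a PO after scaling. The orthant is open and can be crossed one coordinate at a time, so the topology of the front plays no role.

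In the proof of sufficiency, Lemma 3.3 replaces the fourth stage, and the first two are again unnecessary. The weights have the same form as those of Hu et al., but their verification is shorter.

**An unreachable optimum.** Let $k=3$ and $q=1$. Let $G$ have unit diagonal and off-diagonal entries $-\rho$, with $0<\rho<1/2$. At $a=(1,1,1)$, the maximum defining $\varphi_G$ is attained by $w=(1,1,-1)$, and $Gw=(1,1,-1-2\rho)$.

A certificate must satisfy $\Delta w=Gw$, which forces $\Delta=\operatorname{diag}(1,1,1+2\rho)$. Then $\Delta-G$ has $(1,1)$ entry $0$ and $(1,2)$ entry $\rho$, so it is not positive semi-definite. By the argument of Appendix B.1, the point $Gw/\sqrt{3+2\rho}$ is a PO that no weights reach.

## 5 Limitations and future directions

**Limitations.** Like the original theorem, our argument covers linear networks with shared inputs and the two extreme widths. It does not reprove the single-surface descriptions of the front given by Hu et al., which are of independent interest.

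**Future directions.** For $1<q<k-1$, the shared subspace is no longer described by one vector. It would be interesting to find an analogue of Lemma 3.2 for that range.

## 6 Related work

**Full exploration in linear MTL.** The theorem, the conditions C1 and C2, and the ellipsoid parametrization are due to Hu et al. (2023). Theirs is the only earlier proof that we know of.

**Exact semidefinite relaxations.** A certificate is a dual solution showing that a Max-Cut-type semidefinite relaxation is exact (Delorme and Poljak, 1993; Goemans and Williamson, 1995). It is well known that suitable sign patterns imply exactness (Zhang, 2000; Kim and Kojima, 2003; Sojoudi and Lavaei, 2014), and sufficiency reflects the same phenomenon. Bhardwaj et al. (2025) study exactness for individual graphs. Lemma 3.2 goes in the converse direction, deducing the sign pattern from exactness at all positive diagonal rescalings.

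**Classical ingredients.** The term "balanced" comes from signed graphs (Harary, 1953), and Lemma 3.3 goes back to Schur (1911). In Appendix B.1, the passage from $w$ to $Gw$ is a weighted form of the link between $\ell_1$ principal components and binary quadratic maximization (Markopoulos et al., 2014, Proposition 1).

## 7 Conclusion

For widths $1$ and $k-1$, scalarization reaches the whole Pareto front exactly when $G$ or $G^{-1}$, respectively, is balanced. Both equivalences follow from two elementary lemmas on quadratic forms, and neither requires an assumption on the shape of the front.

## References

- A. Bhardwaj, H. Gogoi, V. Narayanan, and A. Pathapati. On exactness of SDP relaxation for the maximum cut problem. arXiv:2505.05200, 2025.
- S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.
- C. Delorme and S. Poljak. Laplacian eigenvalues and the maximum cut problem. *Math. Program.* 62, 1993.
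- M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42, 1995.
- F. Harary. On the notion of balance of a signed graph. *Michigan Math. J.* 2, 1953.
- R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.
- Y. Hu, R. Xian, Q. Wu, Q. Fan, L. Yin, and H. Zhao. Revisiting scalarization in multi-task learning: A theoretical perspective. *NeurIPS*, 2023. arXiv:2308.13985.
- S. Kim and M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. *Comput. Optim. Appl.* 26, 2003.
- V. Kurin, A. De Palma, I. Kostrikov, S. Whiteson, and M. P. Kumar. In defense of the unitary scalarization for deep multi-task learning. *NeurIPS*, 2022.
- P. P. Markopoulos, G. N. Karystinos, and D. A. Pados. Optimal algorithms for $L_1$-subspace signal processing. arXiv:1405.6785, 2014.
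- I. Schur. Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *J. Reine Angew. Math.* 140, 1911.
- S. Sojoudi and J. Lavaei. Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure. *SIAM J. Optim.* 24, 2014.
- D. Xin, B. Ghorbani, A. Garg, O. Firat, and J. Gilmer. Do current multi-task optimization methods in deep learning even help? *NeurIPS*, 2022.
- S. Zhang. Quadratic maximization and semidefinite relaxation. *Math. Program.* 87, 2000.

## A Details for the reformulation and Section 3.1

### A.1 The reformulation

Let $V=\operatorname{range}(\hat Y)$ and $U=\operatorname{range}(XW)$. By Pythagoras,
$$L_i\ge\|y_i-\hat y_i\|^2+\operatorname{dist}(\hat y_i,U)^2,$$
with equality for the best head $h_i$. Project $U$ orthogonally onto $V$, and enlarge the image to a $q$-dimensional subspace of $V$. None of the distances increases, because the projection is a contraction that fixes each $\hat y_i$. Conversely, every $q$-dimensional subspace of $V$ equals $\operatorname{range}(XW)$ for some $W$. Restricting to these subspaces and their best heads therefore changes neither the Pareto front nor the minimum of any weighted sum.

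The subspaces in question are $\operatorname{span}(s)$ for $q=1$ and $V\cap s^\perp$ for $q=k-1$, where $s\in V$ is a unit vector. With $x=\hat Y^\top s$, the squared distances are $\|\hat y_i\|^2-x_i^2$ and $x_i^2$, respectively. The map $s\mapsto x$ is a bijection $V\to\mathbb R^k$ with inverse $s=\hat YQx$, and $\|s\|^2=x^\top Qx$. Thus $x$ ranges over exactly $E$. ∎

### A.2 Proof of Lemma 3.2

For $\sigma\in\{\pm1\}^k$, put $p_\sigma(a)=\sum_{i,j}\sigma_i\sigma_jM_{ij}a_ia_j$, so that $\varphi_M=\max_\sigma p_\sigma$. Call $\sigma$ *optimal at $a$* if $p_\sigma(a)=\varphi_M(a)$.

**Step 1: changing one coordinate preserves optimality.** Let $a_j=t$ vary in $(0,\infty)$, with the other coordinates fixed and positive. Each $g_\sigma(t)=p_\sigma(a)-M_{jj}t^2$ is affine, so $g=\max_\sigma g_\sigma$ is continuous and piecewise affine.

Given $t_0>0$, let $\Delta$ be a certificate at the corresponding point. The polynomial $P(t)=a^\top\Delta a-M_{jj}t^2$ satisfies $P\ge g$, with equality at $t_0$. Every $g_\sigma$ that attains the maximum at $t_0$ thus touches $P$ from below, and so has slope $P'(t_0)$. Hence $g$ has no corner, and is affine on $(0,\infty)$.

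If $\sigma$ is optimal for one value of $t$, the non-negative affine function $g-g_\sigma$ vanishes at an interior point. It therefore vanishes identically, and $\sigma$ is optimal for all $t>0$.

**Step 2: reading off the signs.** Let $\sigma$ be optimal at $(1,\dots,1)$. By Step 1 it is optimal at every $a>0$, and by continuity at every $a\ge0$. Optimality at $a=e_i+e_j$, for $i\ne j$, says that $\sigma_i\sigma_jM_{ij}=|M_{ij}|$. The diagonal of $M$ is positive, so $M$ is balanced. ∎

### A.3 Proof of Lemma 3.3

Write $w_i=a_ir_i$. Then
$$w^\top Mw=\sum_{i,j}M_{ij}a_ia_j\,r_ir_j\le\sum_{i,j}M_{ij}a_ia_j\,\frac{r_i^2+r_j^2}{2}=\sum_{i\in S}\frac{(Ma)_i}{a_i}\,w_i^2.\qquad∎$$

## B Details for Section 3.2

We will use the Cauchy–Schwarz inequality in the form
$$(u^\top z)^2\le(u^\top Gu)(z^\top Qz)=u^\top Gu\qquad(u\in\mathbb R^k,\ z\in E).\tag{1}$$

### B.1 Proof of Theorem 3.4

Let $M=Q$ if $q=k-1$, and $M=G$ if $q=1$. By Lemma 3.2, it suffices to find a certificate for $M$ at each $a>0$. Certificates are unaffected by scaling $a$, so assume $\varphi_M(a)=1$. Choose $w$ with $|w|=a$ and $w^\top Mw=1$.

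**Case $q=k-1$.** Here $w\in E$. The strictly convex function $z^\top Qz$ attains its maximum over the box $\{|z|\le a\}$ only at vertices, and that maximum is $1$. So every $z\in E$ with $|z|\le a$ has $|z|=a$, which means that $w$ is a PO.

By full exploration, $w$ minimizes $z^\top\Lambda z$ over $E$ for some weight matrix $\Lambda$. The minimum $a^\top\Lambda a$ is positive, and we scale $\Lambda$ to make it $1$. Then $\Lambda\succeq Q$ by homogeneity, so $\Lambda$ is a certificate at $a$.

**Case $q=1$.** Put $x=Gw$, which lies in $E$. Given $z\in E$, choose $u$ with $|u|=a$ and $u_iz_i\ge0$ for all $i$. By (1),
$$a^\top|z|=u^\top z\le\sqrt{\varphi_G(a)}=1=w^\top x\le a^\top|x|.$$
Thus $x$ maximizes $a^\top|z|$ over $E$. Since $a>0$, it is a PO.

By full exploration, $x$ maximizes $z^\top\Lambda z$ over $E$ for some weight matrix $\Lambda$. The maximum is positive, and we scale $\Lambda$ to make it $1$. Then $Q-\Lambda\succeq0$ and $x^\top(Q-\Lambda)x=0$, so $\Lambda x=Qx=w$. As $w$ has no zero entry, $\Lambda\succ0$. Consequently
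$$\Lambda^{-1}\succeq G,\qquad a^\top\Lambda^{-1}a=w^\top\Lambda^{-1}w=w^\top x=1,$$
and $\Lambda^{-1}$ is a certificate at $a$. ∎

### B.2 Proof of Theorem 3.5

Replacing each $(y_i,h_i)$ by $(\sigma_iy_i,\sigma_ih_i)$ preserves the losses and replaces $G,Q$ by $DGD,DQD$. We may therefore assume that $Q$ (if $q=k-1$) or $G$ (if $q=1$) has non-negative entries. Let $x\in E$ be a PO.

**Case $q=k-1$.** If some $x_i=0$, putting all the weight on task $i$ reaches $x$. Otherwise set $a=|x|>0$ and $\lambda_i=(Qa)_i/a_i>0$. We have $a^\top Qa\le1$, since otherwise $a/\sqrt{a^\top Qa}\in E$ would dominate $x$. For every $z\in E$, Lemma 3.3 now gives
$$z^\top\Lambda z\ge z^\top Qz=1\ge a^\top Qa=x^\top\Lambda x.$$
So $\Lambda$ reaches $x$.

**Case $q=1$.** The convex sets $B=\{z:z^\top Qz<1\}$ and $K=\{z:z\ge|x|\}$ are disjoint, because a common point could be scaled up to a point of $E$ dominating $x$. Choose $a\ne0$ with $a^\top z\le a^\top z'$ for all $z\in B$ and $z'\in K$. Since $K$ contains the rays $|x|+te_i$, $t\ge0$, we have $a\ge0$. Scale $a$ so that $a^\top Ga=1$. Then $Ga\in E$ lies in the closure of $B$, whence $1=a^\top Ga\le a^\top|x|$.

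If $a_i>0$, then $(Ga)_i\ge G_{ii}a_i>0$, and we set $\lambda_i=a_i/(Ga)_i$. Otherwise we set $\lambda_i=0$. In both cases $a_i^2=\lambda_i\cdot a_i(Ga)_i$, so Cauchy–Schwarz gives
$$1\le(a^\top|x|)^2\le(x^\top\Lambda x)(a^\top Ga)=x^\top\Lambda x.$$
For any $z\in E$, apply (1) and then Lemma 3.3 to $w=\Lambda z$:
$$(z^\top\Lambda z)^2=(w^\top z)^2\le w^\top Gw\le\sum_{i:\,a_i>0}\frac{w_i^2}{\lambda_i}=z^\top\Lambda z.$$
Hence $z^\top\Lambda z\le1\le x^\top\Lambda x$, and $\Lambda$ reaches $x$. ∎
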